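# The Representation Problem for Consistency-Based Belief Revision

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which revision operators on a finite language behave exactly like the skeptical consistency-based revision of Delgrande and Schaub (equivalently, Satoh's revision) once their atoms are translated into formulas over another finite alphabet. The answer depends on whether the translation may come with an integrity constraint.

If it may, these operators are exactly the intersections of finitely many symmetric distance-based revisions. They are characterised by the basic postulates and one further scheme, and can be recognised in time polynomial in the size of their tables. If it may not, the problem is undecidable. Hence no effectively checkable condition, and in particular no finite list of postulates, characterises the operators representable without a constraint. For choice revision, with selection functions that may depend on both arguments, the unconstrained problem is decidable.

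## 1 Introduction

Delgrande and Schaub (2000) revise a knowledge base $K$ by a sentence $\alpha$ by writing the two in disjoint alphabets and then identifying as many corresponding atoms as consistency permits. *Choice* revision adopts one maximal set of identifications. *Skeptical* revision, written $\dot+$, keeps what all of them agree on. On finite alphabets it coincides with the operator of Satoh (1988).

The properties of this operator are known piecemeal. It satisfies most of the AGM postulates, and it violates those of Darwiche and Pearl (1997). It also obeys laws of iteration of its own, such as

$$(\alpha\dot+\beta)\dot+\alpha=\beta\dot+\alpha. \tag{1}$$

What one would like is a representation theorem: conditions on an abstract operator that hold just when it *is* skeptical revision, in some underlying vocabulary. Informally, we observe how an agent revises each belief set of a finite language by each sentence. We then ask whether the agent could be minimising change over atoms of its own, in terms of which our atoms are defined.

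We settle this question for finite languages. Theorem 1 gives a representation theorem when the agent may maintain an integrity constraint on its atoms. It also yields a decision procedure for all negation-free laws, such as (1). Theorem 2, the main result, shows that without a constraint the question is undecidable, even though the operator is given as a complete finite table. Theorem 3 shows that this undecidability does not arise for choice revision.

After reviewing earlier work and fixing notation, we treat these three results in order.

## 2 Background

The AGM postulates (Gärdenfors 1988) and their order-theoretic semantics (Katsuno and Mendelzon 1991) concern one belief set at a time. Iteration requires relating the revisions of different belief sets. Lehmann, Magidor and Schlechta (2001) do this with a *pseudo-distance* between worlds, and characterise the symmetric case by a scheme called Loop. Their distances are totally ordered, and they note that distances based on set inclusion fall outside their framework. Theorem 1 is a counterpart of their result for set inclusion. Its decomposition into linear orders follows an idea from choice theory (Aizerman and Malishevski 1981).

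Several limits to characterisation are known. Schlechta (2004) and Ben-Naim (2006) show that families of distance operators have no characterisation by finitely many universal conditions. Turán and Yaggie (2014) give a class of operators based on partial orders that cannot be characterised by postulates of a specified form. These results exclude particular formats. Theorem 2 excludes every effectively checkable format.

Concrete operators can also be singled out by postulates that mention the atoms of the language, as Haret (2021) does for Dalal's operator. That is a different problem, since here the underlying atoms are not given.

The closest precedents for Theorem 2 are in algebraic logic. Representability of finite relation algebras is undecidable (Hirsch and Hodkinson 2001), as is the corresponding problem for three commuting equivalence relations (Hirsch, Hodkinson and Kurucz 2002). Hirsch and Jackson (2012) obtain such results from embedding problems for groups. We borrow from this tradition the ideas of coding composition in three dimensions and of reducing from group theory. The only undecidability result that we use is the following, which builds on Slobodskoi (1981).

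**Fact** (Bridson and Wilton 2015, Theorem A). *No algorithm decides whether a finitely presented group has a nontrivial finite quotient.*

## 3 Formal Preliminaries

All alphabets are finite. An interpretation of an alphabet $P$ is a subset of $P$, and we call it a *point*. Two points are *adjacent* if they differ in exactly one atom.

A *difference* between $X,Y\subseteq 2^P$ is a symmetric difference $x\Delta y$ with $x\in X$ and $y\in Y$. The set of inclusion-minimal differences is $\Delta^{\min}(X,Y)$.

Let $X$ and $Y$ be the models of $K$ and $\alpha$. The maximal sets of identified atoms are the complements of the minimal differences (Delgrande and Schaub 2000, Theorem 6). The extension belonging to a minimal difference $D$ has the models $\{y\in Y\mid y\Delta D\in X\}$. So, on sets of models,

$$X\dot+Y=\{y\in Y\mid y\Delta D\in X\text{ for some }D\in\Delta^{\min}(X,Y)\}.$$

We say that these points *survive*. The result is empty if $X$ or $Y$ is empty.

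Every difference between $X$ and its complement contains a one-atom difference, as one sees by changing its atoms one at a time. Hence

$$X\dot+(2^P\setminus X)=\{y\notin X\mid y\text{ is adjacent to a point of }X\}. \tag{2}$$

**Definition 1 (Table).** A *table* on a finite nonempty set $W$ of *worlds* is a binary operation $*$ on the subsets of $W$ with these properties. If $A$ or $B$ is empty, then $A*B=\emptyset$. Otherwise $\emptyset\ne A*B\subseteq B$, and $A*B=A\cap B$ whenever $A\cap B\neq\emptyset$.

When $W$ is the set of interpretations of an alphabet, tables are just the revision functions satisfying the basic AGM postulates, with Delgrande and Schaub's proviso that an inconsistent knowledge base stays inconsistent. A table is determined by its values on *tests*, that is, pairs $(A,B)$ of disjoint nonempty sets.

**Definition 2 (Representation).** A *representation* of a table consists of an alphabet $P$, a set $C\subseteq 2^P$ and a surjection $f:C\to W$ such that, for all $A,B\subseteq W$,

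$$f^{-1}(A*B)=f^{-1}(A)\dot+f^{-1}(B).$$

It is *unconstrained* if $C=2^P$. We call $f(x)$ the *label* of $x$.

In terms of formulas, $f$ is a substitution $\tau$ of formulas for atoms, and $C$ is the set of models of an entailment-based integrity constraint $IC$. The condition then reads

$$\tau(K*\alpha)\wedge IC\;\equiv\;(\tau(K)\wedge IC)\dot+(\tau(\alpha)\wedge IC).$$

Since each result is again a translated knowledge base, the correspondence persists under iteration.

For example, let $W=\{0,1,2\}$, and let $A*B$ consist of the members of $B$ numerically closest to $A$. Counting the true atoms among $p,q$ gives an unconstrained representation.

Now make $1$ closer to $0$ than to $2$, so that $\{1\}*\{0,2\}=\{0\}$ while still $\{2\}*\{0,1\}=\{1\}$. By (2), an unconstrained representation would have to both forbid and require adjacency between the labels $1$ and $2$. So there is none, although Theorem 1 will supply a constrained one.

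The notion is the one that postulates call for. By a *law of* $\dot+$ we mean a universally quantified Boolean combination of equations, between terms built from Boolean operations and revision, that holds over every alphabet.

**Proposition 1.** *A table satisfies all laws of $\dot+$ iff it has an unconstrained representation.*

*Proof.* For an unconstrained representation, $f^{-1}$ is an embedding of algebras, so laws transfer to the table. Conversely, take a variable $X_w$ for each world. Consider the statement that the $X_w$ are nonempty, partition the space, and have unions that revise as the table prescribes. The table satisfies it with $X_w=\{w\}$. If there is no unconstrained representation, its negation is a law. ∎

## 4 Revision with Integrity Constraints

A *symmetric distance* on $W$ is a symmetric map $d$ from $W\times W$ to a linearly ordered set that takes its least value exactly on the diagonal. Let $A*_dB$ be the set of second components of the $d$-least members of $A\times B$.

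Let $E$ be the set of two-element subsets of $W$, which we call *pairs*. For a test $T=(A,B)$ put

$$E(T)=\{\{a,b\}\mid a\in A,\ b\in B\},\qquad \mathit{Rej}(T)=\{\{a,b\}\mid a\in A,\ b\in B\setminus(A*B)\}.$$

These are the transitions that $T$ considers and those that it rejects. We add one postulate scheme.

> **Cover:** Let $T_0=(A_0,B_0),T_1,\dots,T_k$ be tests, and let $R=\bigcup_{i=0}^k\mathit{Rej}(T_i)$. If $E(T_i)\subseteq E(T_0)\cup R$ for all $i$, then for each $b\in A_0*B_0$ there is $a\in A_0$ with $\{a,b\}\notin R$.

Informally, if all rival transitions are themselves rejected somewhere, they cannot be used to reject every route to a world that $T_0$ accepts.

**Theorem 1.** *The following are equivalent for a table $*$.*

1. *It has a representation.*
2. *It satisfies Cover.*
3. *There are symmetric distances $d_1,\dots,d_m$, $m\ge1$, with $A*B=\bigcup_i A*_{d_i}B$ for all $A,B$.*

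*These conditions can be checked in time polynomial in the size of the table.*

In terms of belief sets, the union in (3) is an intersection.

### 4.1 Proof of the Representation Theorem

**From (1) to (2):** We use only the weaker property

$$A*B=f\big(f^{-1}(A)\dot+f^{-1}(B)\big). \tag{3}$$

Assume the hypothesis of Cover. Let $\mathcal D$ be the set of differences between points whose labels form a pair in $\bigcup_iE(T_i)$.

If two such points have a difference that is minimal in $\mathcal D$, then that difference is minimal for every $T_i$ that considers their pair. By (3), their pair is not in $R$. It is therefore in $E(T_0)$.

Given $b\in A_0*B_0$, choose $x$ with a label in $A_0$ and $y$ with label $b$ such that $x\Delta y$ is minimal for $T_0$. Take a minimal $D\in\mathcal D$ inside $x\Delta y$. By the previous paragraph $D$ is a difference for $T_0$, so $D=x\Delta y$. Hence $\{f(x),b\}\notin R$.

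**From (2) to (3):** For $F\subseteq E$, call a pair $e\notin F$ *free over* $F$ if no test $T$ has $E(T)\cap F=\emptyset$ and $e\in\mathit{Rej}(T)$. Call a sequence of pairs *admissible* if each is free over the set of its predecessors.

An admissible listing of all of $E$ defines a symmetric distance $d$, by position in the list. It satisfies $A*_dB\subseteq A*B$, since no test rejects the first pair it considers.

*Every admissible sequence extends to an admissible listing of $E$.* Suppose that $F\neq E$ and no pair is free over $F$. For each $e\notin F$ choose a test $T_e$ showing that $e$ is not free. These tests consider only pairs outside $F$, and together they reject all such pairs. This violates Cover, with any one of them as $T_0$.

Now fix a test $T_0=(A_0,B_0)$ and $b\in A_0*B_0$. Take a maximal admissible sequence of pairs outside $E(T_0)$, and let $F$ be its set of members. For each $e\notin F$ that is not free, choose $T_e$ as before.

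By maximality, every pair outside $F\cup E(T_0)$ is rejected by one of these tests. So Cover applies to $T_0$ and the $T_e$. It gives $a\in A_0$ such that none of them rejects $\{a,b\}$. Thus $\{a,b\}$ is free over $F$. Append it, and extend the sequence to a listing of $E$. The resulting distance has $b\in A_0*_dB_0$.

Doing this for every $T_0$ and $b$ proves (3); the case $|W|=1$ is trivial. These greedy constructions take time polynomial in the size of the table. They all succeed if (2) holds, and their success implies (3). This gives the complexity claim once the equivalence is complete.

**From (3) to (1):** Assume $|W|\ge2$. Replacing each $d_i$ by all ways of breaking its ties between pairs does not change the union. So we may take each $d_i$ to be a bijection $E\to\{1,\dots,N-1\}$, where $N=|E|+1$.

Let $P$ be the disjoint union of $P_1,\dots,P_m$, where $|P_1|=n$ is large and the other parts have size $N^2$. An *edge* is an element $(i,e)$ of $\{1,\dots,m\}\times E$. A set of atoms

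- has *shape* $(1,e)$ if it consists of $N+d_1(e)$ atoms of $P_1$;
- has *shape* $(i,e)$, for $i\ge2$, if it consists of $N$ atoms of $P_1$ and $d_i(e)$ atoms of $P_i$;
- is *long* if it contains at least $2N$ atoms of $P_1$.

A set of shape $(i,e)$ properly contains a set of shape $(j,e')$ iff $i=j$ and $d_i(e')<d_i(e)$. A long set properly contains a set of shape $(1,e)$ for every $e$.

We assemble $C$ from *components*, each a copy of the standard mod-2 homology cover of the multigraph of edges. Fix a world $w_0$. A component is specified by an offset $o\subseteq P_1$ and pairwise disjoint sets $G_g$ of shape $g$, one for each edge $g$.

For a set $z$ of edges, take the symmetric difference of the pairs $e$ over all $(i,e)\in z$. Whenever this equals $\{w_0\}\Delta\{w\}$ for a world $w$, the component contains the point $o\,\Delta\bigcup_{g\in z}G_g$, with label $w$.

Adding or removing the edge $(i,\{w,w'\})$ turns any point with label $w$ into one with label $w'$. In particular, all labels occur. Two distinct points of a component differ either in one edge $(i,e)$, in which case $e$ is their pair of labels, or in several edges, in which case their difference is long.

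For every edge $g$ and every set $D$ of shape $g$, take one component with $G_g=D$. The number of components is polynomial in $n$. Each point differs from its offset in at most $M=2mN^2$ atoms of $P_1$.

Choose the offsets to differ pairwise in at least $2M+2N$ atoms. This is possible for large $n$, since each offset excludes only polynomially many of the $2^n$ candidates. All differences between distinct components are then long.

For a test $T=(A,B)$, every difference between $f^{-1}(A)$ and $f^{-1}(B)$ is now long or has a shape $(i,e)$ with $e\in E(T)$. All sets of these shapes occur. So the minimal differences are exactly the sets of shape $(i,e)$ where $e$ is $d_i$-least in $E(T)$. Hence a point with label $b\in B$ survives iff $b\in A*_{d_i}B$ for some $i$. ∎

### 4.2 Laws of Iterated Revision

Call a universal statement *negation-free* if its terms are built from variables using only $\wedge$, $\vee$ and revision. The equations between these terms may be combined by any Boolean connectives.

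**Corollary 1.** *A negation-free statement is a law of $\dot+$ iff it holds in all tables satisfying Cover. Whether it does is decidable.*

*Proof.* If it fails in such a table, pull the counterexample back along a representation. The map $f^{-1}$ is injective and preserves the three operations, so the statement fails for $\dot+$.

Conversely, suppose it fails for $\dot+$ and has $s$ subterms. Label each point by the set of subterms whose values contain it. Let $W$ be the set of labels used, and define a table by (3). This table satisfies Cover by the first part of the proof above. The value of every subterm is a union of label classes, so the counterexample passes to the table. It thus suffices to inspect tables with at most $2^s$ worlds. ∎

## 5 Revision without Integrity Constraints

Without a constraint, every interpretation must carry a label and behave as that label prescribes.

**Theorem 2.** *It is undecidable whether a table has an unconstrained representation. This holds already for tables that satisfy Cover and whose worlds are all the interpretations of a finite alphabet.*

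Informally, one entry of a table can say that a label is reachable by changing only atoms on which a certain proposition does not depend. Three such propositions give three directions of movement. These directions commute, because all interpretations are present, and this lets a table describe the multiplication of a finite group. The difficulty is to keep the number of worlds independent of the size of that group.

### 5.1 Tables that Encode a Presentation

A *triangular presentation* consists of:

- a finite set $\mathcal A$ of letters, with an involution $a\mapsto\bar a$ and a letter $\iota=\bar\iota$;
- a set $\mathcal R\subseteq\mathcal A^3$ that is closed under cyclic shifts and contains $(\iota,a,\bar a)$ for all $a$.

It presents the group with generators $\mathcal A$ and relations $\iota=1$ and $abc=1$ for $(a,b,c)\in\mathcal R$.

Any finite presentation can be put in this form effectively. For each relator $a_1\cdots a_l$, add letters $p_1,\dots,p_{l-1}$ and the triples $(p_{j-1},a_j,\bar p_j)$, where $p_0=p_l=\iota$. Then add formal inverses and the required triples and shifts.

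Below, the indices $i,j$ range over $1,2,3$, modulo $3$. Given a table, put $\partial c=\{c\}*(W\setminus\{c\})$. Given also worlds $n_1,n_2,n_3$, put

$$L_i=W\setminus(\{n_i\}\cup\partial n_i),$$

and let $S$ be the set of worlds lying in at least two of the $L_i$. For $c,d\in S\cap L_i$, write

$$c\sim_i d\quad\text{iff}\quad c=d\ \text{ or }\ c\in\{n_i,d\}*(\partial n_i\cup\{c\}).$$

**Definition 3 (Encoding).** A table *encodes* $(\mathcal A,\mathcal R)$ if there are worlds $n_1,n_2,n_3$, and worlds $s_\rho\in L_1\cap L_2\cap L_3$ for $\rho=(\rho_1,\rho_2,\rho_3)\in\mathcal R$, such that:

- **(E1)** $\partial c\cap S=\emptyset$ for all $c\in S$;
- **(E2)** if $\rho_i=\sigma_i$, then $s_\rho\sim_i s_\sigma$;
- **(E3)** if $c\sim_i s_\rho$ for two values of $i$, then $c=s_\rho$;
- **(E4)** the $s_\rho$ are not all equal.

This is a decidable property of a table and a presentation.

In an unconstrained representation, let $P_i$ be the set of atoms whose change maps $f^{-1}(n_i)$ onto itself. The *$i$-line* through a point $y$ is $\{y\Delta D\mid D\subseteq P_i\}$.

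**Lemma 1.** *In an unconstrained representation of a table satisfying (E1), the set $f^{-1}(L_i)$ is a union of $i$-lines. For $c,d\in S\cap L_i$, the following are equivalent:*

- *(a) $c\sim_i d$;*
- *(b) every $i$-line containing the label $c$ contains the label $d$;*
- *(c) some $i$-line contains both labels.*

*Proof.* By (2), $f^{-1}(L_i)$ consists of the points that are neither in $f^{-1}(n_i)$ nor adjacent to it. Changing atoms of $P_i$ preserves this set.

The equivalence is trivial for $c=d$, so let $c\ne d$. Put $X=f^{-1}(\{n_i,d\})$ and $Y=f^{-1}(\partial n_i\cup\{c\})$. We note two facts about differences between $X$ and $Y$.

First, every $p\notin P_i$ gives a difference $\{p\}$, since changing $p$ takes some point out of $f^{-1}(n_i)$. Second, a difference contained in $P_i$ can only join a point labelled $d$ to one labelled $c$, since it preserves both $f^{-1}(n_i)$ and $f^{-1}(L_i)$.

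Assume (a), and let $y$ have label $c$. Then $y$ survives through a minimal difference $D$. By (E1) and $c\in L_i$, the point $y$ is not adjacent to $X$, so $|D|\geq2$. The first fact gives $D\subseteq P_i$, and the second then gives (b).

Clearly (b) implies (c). Under (c) there is a difference inside $P_i$, hence a minimal one. So some point labelled $c$ survives, which gives (a). ∎

### 5.2 From Representations to Groups

**Lemma 2.** *If a table encodes $(\mathcal A,\mathcal R)$ and has an unconstrained representation, then the presented group has a nontrivial finite quotient.*

*Proof.* Fix a point $o$ with label $s_{(\iota,\iota,\iota)}$. Let $U_1,U_2,U_3$ be disjoint copies of $2^{P_1},2^{P_2},2^{P_3}$. Give each triple $(u_1,u_2,u_3)\in U_1\times U_2\times U_3$ the label of $o\Delta u_1\Delta u_2\Delta u_3$. As $u_i$ varies, this point runs through an $i$-line.

For each letter $a$, define a binary relation $r_a$ on $U_1\cup U_2\cup U_3$. It consists of the pairs $(u_{i+1},u_{i+2})$ that some $u_i$ completes to a triple with a label $s_\sigma$ such that $\sigma_i=a$. For $\rho\in\mathcal R$ we have:

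- **(i)** If $(u_{i+1},u_{i+2})\in r_{\rho_i}$, then some $u_i$ completes the pair to a triple with label $s_\rho$.
- **(ii)** If a triple satisfies $(u_{i+1},u_{i+2})\in r_{\rho_i}$ for two values of $i$, then it has label $s_\rho$, and so it satisfies this condition for all three.

Statement (i) follows from (E2) and Lemma 1. For (ii), let $c$ be the label of the triple. By (i), the lines through its point in the two given directions contain the label $s_\rho$. By Lemma 1, $c\in S$ and $c\sim_i s_\rho$ for both directions. Now apply (E3).

Write composition of relations from left to right, and converse as ${}^{-1}$. Since $\mathcal R$ is closed under cyclic shifts, (i) and (ii) give

$$r_ar_b=r_c^{-1}\qquad\text{for all }(a,b,c)\in\mathcal R.$$

Put $e=r_\iota$. The triples $(\iota,a,\bar a)$ and their shifts yield

$$e^2=e^{-1},\qquad er_a=r_{\bar a}^{-1}=r_ae,\qquad r_ar_{\bar a}=e^2.$$

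So $e$ commutes with each $r_a$, and $e^4=(e^2)^{-1}=e$. Put $\varepsilon=e^3$, which is idempotent. It is an identity for every $r_a$, because

$$r_a=(r_{\bar a}e)^{-1}=e^{-1}r_{\bar a}^{-1}=e^2\,e\,r_a=\varepsilon r_a.$$

Now put $g_a=r_ae^2$. Then $g_\iota=\varepsilon$ and $g_ag_{\bar a}=e^6=\varepsilon$. For $(a,b,c)\in\mathcal R$,

$$g_ag_bg_c=r_c^{-1}r_c\,\varepsilon=e\,r_{\bar c}r_c\,\varepsilon=\varepsilon.$$

Hence the $g_a$ generate a group with identity $\varepsilon$, and it is a quotient of the presented group. It is finite, since it consists of relations on a finite set.

If it were trivial, then $r_a=g_ae=e$ for all $a$. By (ii), the triple $(\emptyset,\emptyset,\emptyset)$ would then have every label $s_\rho$, contrary to (E4). ∎

### 5.3 From Groups to Representations

Let $k$ be least with $2^k\ge 3|\mathcal A|^2+7$.

**Lemma 3.** *If the presented group has a nontrivial finite quotient, then some table on exactly $2^k$ worlds encodes $(\mathcal A,\mathcal R)$ and has an unconstrained representation.*

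*Proof.* Let $h$ be a homomorphism with nontrivial image into a finite group $H$. Multiplying $H$ by a cyclic group, we may take $n=|H|$ as large as we wish. Constants in $O(\cdot)$ depend only on the presentation.

**The worlds:** Let

$$V=V_1\oplus V_2\oplus V_3\oplus\mathbb Z_2^2,$$

where each $V_i$ is the $\mathbb Z_2$-vector space with basis $(e_x)_{x\in H}$. We refer to the first three components as *coordinates*. Let $\delta_1,\delta_2,\delta_3$ be the nonzero elements of the last summand. An *$i$-coset* is a coset of $V_i$, and has $2^n$ elements. The group $H$ acts linearly on $V$, by left multiplication on the indices of basis vectors and trivially on the last summand.

A *unit triple* is a vector $(e_{x_1},e_{x_2},e_{x_3},0)$. Its $i$-th *slope* is $x_{i+1}^{-1}x_{i+2}$. The $n^2$ orbits of unit triples correspond bijectively to the triples of slopes with product $1$, so two slopes determine an orbit. Within an orbit, each coordinate takes each basis value exactly once.

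Let $\Lambda_i$ be the union of the $i$-cosets through unit triples whose $i$-th slope lies in $h(\mathcal A)$. It consists of $O(n)$ cosets. A vector in two of the $\Lambda_i$ is a unit triple, and such vectors form at most $3|\mathcal A|^2$ orbits. Let $\Sigma$ be a union of exactly $2^k-7$ orbits of unit triples that includes all of these.

We partition $V$ into $2^k$ nonempty, $H$-invariant *classes*:

- the orbits in $\Sigma$;
- the three sets $\Lambda_i\setminus\Sigma$;
- the three cosets $N_i=\delta_i+V_i$;
- the remainder $J$.

These classes are the worlds. We identify a set of worlds with its union.

**The atoms:** Put

$$F=(\Sigma+\Sigma)\cup\bigcup_i(\delta_i+\Lambda_i),\qquad F'=(V\setminus J)+(V\setminus J).$$

Note that $\delta_i+\Lambda_i=N_i+\Lambda_i$, so $F\subseteq F'$. We have $|V|=4\cdot8^n$ and $|V\setminus J|=O(n2^n)$. Also, an $i$-coset meets a $j$-coset in at most one vector when $i\ne j$. For large $n$ this gives:

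- **(C1)** $|F'|<|V|/2<|J|$. In particular, every vector is a sum of two vectors outside $F'$.
- **(C2)** An $i$-coset not contained in $\delta_i+\Lambda_i$ has $O(n^2)$ elements in $F$.
- **(C3)** An $i$-coset that is different from $N_i$ and not contained in $\Lambda_i$ meets $J$.

The alphabet is $P=V\setminus F$. Let $\varphi:2^P\to V$ send a set of atoms to its sum. This map turns symmetric difference into addition, and it is onto by (C1). Label each point by the class of its image.

**Adjacency:** Call two distinct classes *separated* if both lie in $\Sigma$, or if one is $N_i$ and the other lies in $\Lambda_i$.

*Claim 1. Let $c\neq d$ be classes and $y\in c$. There is $x\in d$ with $x+y\in P$ iff $c$ and $d$ are not separated.*

If they are separated, then $c+d\subseteq F$. For the converse we use the following observation.

> (†) If $O$ is an orbit of unit triples and $y+O\subseteq\delta_i+\Lambda_i$, then $y\in N_i$ and $O\subseteq\Lambda_i$.

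Indeed, the last component of $y$ is $\delta_i$. For $j\ne i$, the vector $y_j+e_x$ is a basis vector for every $x\in H$, which forces $y_j=0$ as $n>2$. So $y\in N_i$, and then $O\subseteq\Lambda_i$.

Suppose now that $y+d\subseteq F$. By (C1), $d\ne J$. There are three cases.

*Case $d=N_i$.* By (C2), $y+N_i\subseteq\delta_i+\Lambda_i$. So $y\in\Lambda_i$.

*Case $d=\Lambda_i\setminus\Sigma$.* For each $i$-coset $\ell\subseteq\Lambda_i$, all but $O(n)$ elements of $y+\ell$ lie in $F$. By (C2), $y+\Lambda_i\subseteq\delta_i+\Lambda_i$. So $y\in N_i$ by (†).

*Case $d$ is an orbit in $\Sigma$.* The four parts of $F$ have different last components, so $y+d$ lies within one of them. If that part is $\delta_i+\Lambda_i$, then (†) applies.

Otherwise $y+d\subseteq\Sigma+\Sigma$. Then every $y_i+e_x$ has $0$ or $2$ nonzero entries, so $y$ is a unit triple, as $n>3$. Only $O(1)$ elements of $\Sigma$ agree with $y$ in at least two coordinates. Choose $s\in d$ that agrees in no coordinate with $y$ or with any of those elements.

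Write $y+s=s'+s''$ with $s',s''\in\Sigma$. In each coordinate, one of $s',s''$ agrees with $y$ and the other with $s$. So one of them agrees with $y$ in at least two coordinates. By the choice of $s$, it agrees with $y$ in all three. Thus $y\in\Sigma$.

In every case $c$ and $d$ are separated, which proves Claim 1.

**Revision respects the classes:**

*Claim 2. For every test $(A,B)$ and class $c\subseteq B$, either all points labelled $c$ survive or none do.*

The differences between $\varphi^{-1}(A)$ and $\varphi^{-1}(B)$ are the sets $D\subseteq P$ with $\varphi(D)\in A+B$. A point with image $y\in B$ survives iff $y+\varphi(D)\in A$ for some minimal such $D$.

Survival therefore depends only on $y$. It is $H$-invariant, since $H$ permutes the atoms and preserves the classes. This proves the claim when $c$ is an orbit in $\Sigma$.

If $c$ is not separated from some class in $A$, then all its points survive through one-atom differences, by Claim 1. Two situations remain:

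$$c=\Lambda_i\setminus\Sigma\ \text{ and }\ A=N_i,\qquad\text{or}\qquad c=N_i\ \text{ and }\ A\subseteq\Lambda_i.$$

In both, $A$ is disjoint from $J$. Fix $y\in c$.

Suppose first that $J\not\subseteq B$, so that $A+B\subseteq F'$. Take $x\in A$, and use (C1) to write $x+y=t+t'$ with $t,t'\notin F'$. Then $\{t,t'\}$ is a difference and none of its proper subsets is. So $y$ survives.

Suppose next that $J\subseteq B$, and let $y+\varphi(D)\in A$. Then $\varphi(D)\in\delta_i+\Lambda_i\subseteq F$. Hence $|D|\ge2$, and $D$ contains an atom $t$ with nonzero last component, say $\delta_j$. We show that $A+t$ meets $J$.

- If $A=N_i$, then $A+t$ is an $i$-coset other than $N_i$. It is not contained in $\Lambda_i$, since $t\notin F$. So (C3) applies.
- If $A\subseteq\Lambda_i$, then $A+t\subseteq N_j\cup J$. The set $A$ is $H$-invariant, and its elements have basis vectors in the two coordinates other than $i$. So neither of these coordinates is constant on $A$, and $A$ is not contained in a $j$-coset. Hence $A+t\not\subseteq N_j$.

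Thus $\{t\}$ is a difference properly contained in $D$, and $y$ does not survive. This proves Claim 2.

**The encoding:** By Claim 2, skeptical revision induces a table on the classes, and the labelling is an unconstrained representation of it.

Take $n_i=N_i$. By (2) and Claim 1, $\partial c$ consists of the other classes that are not separated from $c$. So $L_i$ consists of the classes inside $\Lambda_i$, the members of $S$ are orbits in $\Sigma$, and (E1) holds.

The atoms preserving the label $N_i$ are those in $V_i\setminus F$. By (C2) they make up more than half of $V_i$, so they span it. Thus $\varphi$ maps $i$-lines onto $i$-cosets. By Lemma 1, two orbits in $S\cap L_i$ are related by $\sim_i$ iff some $i$-coset meets both, that is, iff they have the same $i$-th slope.

Let $s_\rho$ be the orbit with slopes $h(\rho_1),h(\rho_2),h(\rho_3)$. Then (E2) is immediate, and (E3) holds because two slopes determine an orbit. Finally, $s_{(\iota,a,\bar a)}\ne s_{(\iota,\iota,\iota)}$ whenever $h(a)\ne1$, which gives (E4). ∎

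### 5.4 Undecidability

*Proof of Theorem 2.* Given a finite presentation, make it triangular and compute $k$. List the finitely many tables on the interpretations of $k$ atoms that satisfy Cover and encode the presentation.

By Lemmas 2 and 3, and since representable tables satisfy Cover, the group has a nontrivial finite quotient iff some table on the list has an unconstrained representation. A decision procedure for such representability would therefore contradict the theorem of Bridson and Wilton. ∎

**Corollary 2.**

1. *No decidable condition on tables is equivalent to having an unconstrained representation. In particular, no finite list of first-order or higher-order sentences about the table is, with or without Cover.*
2. *It is undecidable whether a given table satisfies all laws of $\dot+$.*
3. *Among tables with an unconstrained representation, the least number of atoms needed is not bounded by any computable function of $|W|$.*

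*Proof.* Part 1 follows from Theorem 2, since such sentences can be evaluated in a finite structure. Part 2 follows by Proposition 1. A bound as in part 3 would allow an exhaustive search. ∎

## 6 Choice Revision

Delgrande and Schaub recommend choice revision for its lower complexity of inference. It is also simpler for the present problem.

We let a *selection function* $c$ pick a member of $\Delta^{\min}(X,Y)$ for each pair of nonempty sets $X,Y$, and put

$$X\dot+_cY=\{y\in Y\mid y\,\Delta\,c(X,Y)\in X\}.$$

An *unconstrained choice representation* is defined as in Definition 2, with $\dot+_c$ for some $c$ in place of $\dot+$.

**Theorem 3.** *If a table on $W$ has an unconstrained choice representation, then it has one with at most $3^{|W|}+|W|$ atoms. So the existence of such a representation is decidable.*

*Proof.* Let $f:2^P\to W$ be such a representation. For each test $T$ let $D_T$ be the selected difference, and for each world $w$ let $D_w$ be a point with label $w$.

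Take the tests and the worlds as the atoms of a new alphabet. Let $g$ send a set $u$ of these atoms to the symmetric difference of the sets $D_q$ with $q\in u$. Then $f'=f\circ g$ is onto $W$. For a test $T=(A,B)$,

$$\{u\in f'^{-1}(B)\mid u\Delta\{T\}\in f'^{-1}(A)\}=g^{-1}\big(f^{-1}(A)\dot+_cf^{-1}(B)\big)=f'^{-1}(A*B).$$

This set is nonempty, so $\{T\}$ is a difference. It is minimal because $A$ and $B$ are disjoint. Select it for this pair of preimages. Distinct tests have distinct pairs of preimages, so these selections extend to a selection function. ∎

## 7 Conclusion

We have solved the representation problem for skeptical consistency-based revision on finite languages. With an integrity constraint, this revision expresses precisely what an agent believes when it is undecided among several symmetric distances, and Cover characterises that behaviour. Without a constraint, representability is undecidable, so there can be no effectively checkable characterisation. For choice revision the unconstrained problem is decidable.

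The undecidability proof uses revisions of several different knowledge bases, and it relies on comparing differences by inclusion. It does not settle the unconstrained problem for a single fixed knowledge base, for Dalal's cardinality-based operator, or for consistency-based contraction.
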